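# Closing the Gap: Weak Business Necessity Takes One Score Band per Causal Pathway

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding a prediction score can amplify disparities along the direct, indirect, and spurious pathways from a protected attribute. Plečko and Bareinboim proposed *weak business necessity* to rule this out, and showed how to audit it. We ask how far a deterministic decision must depart from a threshold in order to pass that audit. For any score without atoms and any $k$ pathways, accepting on $k$ score intervals makes every margin complement effect exactly zero. In general $k-1$ intervals do not suffice, and allowing group-specific rules does not reduce the number of rank reversals needed. One more interval keeps the error of the rounded Bayes score within twice the Bayes error, and without it no such factor exists. For $d$ continuous covariates, a single deterministic rule passes the audit under all $2^d$ divisions of the covariates into confounders and mediators, at an average cost of at most $1+1/d$ additional reversals per covariate. The upper bounds follow from a quantitative form of Lyapunov's convexity theorem. In one dimension it is exactly sharp, and it extends the Stromquist–Woodall theorem from constants to all functions of bounded variation.

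## 1 Introduction

Decisions in hiring, lending, and health care are often made by estimating a probability $S$ and comparing it with a threshold. Plečko and Bareinboim [18] showed that the second step creates disparities of its own. They measure these through the *margin complement*, the difference between the decision and the score. A causal pathway satisfies *weak business necessity* (weak BN) if the score carries the same effect along it as the true outcome does, and the margin complement carries none.

Their procedure tells a decision-maker whether a rule complies, but not what to use if it fails. Accepting each person with probability $S$ always removes the margin complement effects, yet a lottery is hard to defend in a court or a hospital. Moving the threshold can repair one pathway, but in general not two.

**Example 1 (Hiring by Committee).** Each applicant receives three independent $\mathrm{Unif}[0,1]$ interview marks, with order statistics $Z_{(1)}\le Z_{(2)}\le Z_{(3)}$. The marks are independent of gender $X$ and of a referral $W$. Women ($X=0$) have a referral with probability $1/4$, and men ($X=1$) with probability $3/4$. The probability of being hired is $S=Z_{(1+X+W)}$. The direct pathway contributes $1/4$ to the gender gap and the indirect pathway contributes $1/8$.

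For the rule $\mathbb 1(S\ge t)$, these contributions become
$$\tfrac34\gamma_1(t)+\tfrac14\gamma_2(t)\quad\text{and}\quad\tfrac12\gamma_2(t),\qquad \gamma_1(t)=3t(1-t)^2,\quad\gamma_2(t)=3t^2(1-t).$$
Weak BN requires $\gamma_1(t)=\gamma_2(t)=1/4$. The two functions agree only at $t=0,\frac12,1$, where they equal $0,\frac38,0$. Hence no threshold complies.

Now let $a=(1-1/\sqrt6)/2\approx0.296$, and hire when $S\in[a,\frac12)\cup[1-a,1]$. For $i=1,2$ we have $\gamma_i(a)-\gamma_i(\frac12)+\gamma_i(1-a)=\frac14$, so this rule complies exactly. Its cost is one *reversal*: at $S=\frac12$, a higher score turns acceptance into rejection.

The example relies on symmetry. In general the score distributions may cross arbitrarily often, and it is not obvious that finitely many reversals suffice. Our contributions are as follows:

1. We show that $k-1$ reversals suffice for $k$ pathways, and that $k$ reversals also preserve the accuracy of any monotone lottery (Thm. 1, Cor. 1).
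2. We show that both numbers are optimal (Thm. 2), and we find the exact number of cut points in Gaussian-logistic models (Prop. 1).
3. We prove a general rounding theorem (Thm. 3) and use it to satisfy weak BN without knowing which covariates are confounders (Thm. 4).
4. We show that estimated cut points inherit the guarantee, with no smoothness assumptions (Prop. 2).

This work is related to the literature on converting scores into fair decisions [3, 4], on discretization bias [8], and on fairness under several causal models [19]. Methods for derandomizing classifiers [6, 22] preserve group statistics approximately. Lyapunov's theorem and its purification corollaries [9, 17] preserve them exactly, but give only a measurable acceptance set.

The closest results are those that count intervals. Hobby and Rice [13] round the constant $1/2$ against $k$ measures using $k$ cuts, a count that can fail for other constants [12]. Stromquist and Woodall [21] round any constant using $k$ intervals; see also [10]. For nonconstant targets, the sharp counts we know of assume a Chebyshev or similar determinant condition on the measures [5, 14]. Without that assumption, Carathéodory's theorem followed by [21] on each resulting piece gives $O(k^2)$ intervals for a monotone target. We obtain the exact value $k$. For $k=1$ this is the second mean value theorem for integrals.

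Our proof borrows three ideas: digit-by-digit rounding [2, 15], polynomial bisection [11, 20], and keeping the better of two complementary halves [21]. The new step is an accounting under which the existing jumps of the target, however many, add no reversals on average.

### 1.1 Preliminaries

Let $X\in\{x_0,x_1\}$ be the protected attribute, $V=(V_1,\dots,V_d)$ the covariates, and $Y$ a binary outcome. We assume overlap: $P(v\mid x_0)$ and $P(v\mid x_1)$ are mutually absolutely continuous. A *score* is a measurable function $S(x,v)\in[0,1]$. It is *atomless* if its law has no atoms. The Bayes score is $\eta(x,v)=E[Y\mid x,v]$, and the Bayes error is $R^*=E\min(\eta,1-\eta)$.

For $A\subseteq[d]$, let $Q^A$ be the law that sets $x=x_1$, draws $v_A$ from $P(v_A\mid x_0)$, and draws the remaining covariates from $P(\cdot\mid v_A,x_1)$. By overlap, $Q^A\ll P$. Given a chain $[d]=A_1\supsetneq\dots\supsetneq A_k=\emptyset$, put $Q_0=P(\cdot\mid x_0)$ and $Q_j=Q^{A_j}$. Writing $Q[T]$ for an integral, the *pathway effects* of a function $T(x,v)$ are
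$$\mathrm{CE}_j(T)=Q_j[T]-Q_{j-1}[T],\qquad j=1,\dots,k.$$
They sum to $E[T\mid x_1]-E[T\mid x_0]$.

The Standard Fairness Model (SFM) splits $V$ into confounders $Z$ and mediators $W$. It is the case $k=3$, $A_2=Z$. By [18, Prop. 1], the effects $\mathrm{CE}_1,\mathrm{CE}_2,\mathrm{CE}_3$ are then $x\text{-DE}$, $-x\text{-IE}$, and $-x\text{-SE}$. By [18, Thm. 2], the effects on $Y$ equal those on $\eta$. Longer chains arise when the indirect effect is divided among causally ordered, unconfounded mediators.

For a decision $D\in\{0,1\}$, the margin complement is $M=D-S$. We call $D$ *neutral* along pathway $j$ if $\mathrm{CE}_j(M)=0$.

## 2 Reversals

We first measure how far a rule is from a threshold.

**Definition 1 (Reversals).** For $u:[0,1]\to[0,1]$, let $\rho(u)$ be the total mass of the negative part of its distributional derivative, with $\rho(u)=\infty$ if $u$ is not of bounded variation. A *band rule* is a step function $\phi:[0,1]\to\{0,1\}$. Its jumps are *cut points* and its downward jumps are *reversals*. Thus $\rho(\phi)$ is its number of reversals.

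Up to finitely many points, the band rules with at most $k-1$ reversals are
$$\phi=\mathbb 1_{[t_1,t_2)\cup[t_3,t_4)\cup\dots\cup[t_{2k-1},1]},\qquad0\le t_1\le\dots\le t_{2k-1}\le1.\tag{1}$$
A *monotone lottery* accepts with probability $h(S)$, where $h:[0,1]\to[0,1]$ is nondecreasing.

**Theorem 1 (One Band per Pathway).** *Let $S$ be an atomless score, let $h$ be a monotone lottery, and fix any $k\ge1$ pathways. Say that $\phi$ matches $h$ if $\mathrm{CE}_j(\phi(S))=\mathrm{CE}_j(h(S))$ along each of them.*

*(a) Some band rule with at most $k-1$ reversals matches $h$.*

*(b) Some band rule with at most $k$ reversals matches $h$ and has the same classification error.*

*(c) There is a probability distribution $\pi$ on matching band rules with at most $k$ reversals such that $h(S)=\int\phi(S)\,\pi(d\phi)$ almost surely.*

For $h(s)=s$, matching means neutrality. Every pathway effect of the score is then inherited by the decision, and the rule uses nothing but the score. Part (b) also applies to any more accurate neutral lottery $h$. Part (c) says that one rule can be drawn for the whole population so that individual chances of acceptance are unchanged and every possible draw matches exactly.

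Weak BN is stated in [18] for a score and its thresholded version. To put $D=\phi(S)$ from Eq. 1 in this form, report $\tilde S=(S+D)/2$. Then $D=\mathbb 1(\tilde S\ge\frac12)$, and along each neutral pathway
$$\mathrm{CE}_j(\tilde S)=\mathrm{CE}_j(S),\qquad\mathrm{CE}_j(D-\tilde S)=0.\tag{2}$$

**Corollary 1 (Attaining Weak Business Necessity).** *Assume the SFM.*

*(a) If $\eta$ is atomless, a band rule with at most five cut points satisfies weak BN along all three pathways. With at most seven, its error can also be kept at or below $2R^*(1-R^*)$.*

*(b) If $\eta(x_1,V)$ is atomless, a band rule on this score with at most three cut points has no direct effect for any unit, and satisfies weak BN along the indirect and spurious pathways.*

Part (b) covers the COMPAS scenario of [18], where the direct effect is prohibited and the other two fall under business necessity. We next show that the counts in Thm. 1 cannot be reduced.

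**Theorem 2 (Necessity of Reversals).** *Let $k\ge2$ and $S=\eta$. There are models with $k$ pathways, overlap, and atomless $\eta$ with the following properties.*

*(a) In one model, every group-specific rule $D=\phi_X(\eta)$ that is neutral along all pathways has $\rho(\phi_{x_1})\ge k-1$. If $\phi_{x_0}=\phi_{x_1}$, it has at least $2k-1$ cut points.*

*(b) For each $C>0$, there is a model in which every rule $\phi(\eta)$ that is neutral along all pathways and has at most $k-1$ reversals has error greater than $CR^*$.*

Reversals are also unavoidable in ordinary models. The next result covers linear Gaussian covariates with a common covariance across groups and a logistic outcome.

**Proposition 1 (Gaussian-Logistic Models).** *Suppose $\operatorname{logit}S\sim N(a_j,\tau^2)$ under $Q_j$, where $\tau>0$ and $a_0,\dots,a_k$ are distinct. The least number of cut points of a band rule that is neutral along all $k$ pathways is exactly $k$. In particular, no threshold is neutral along all of them when $k\ge2$.*

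## 3 Weak Business Necessity without a Causal Diagram

An auditor and a decision-maker may disagree about which covariates are confounders. A rule that is neutral under all $2^d$ choices would satisfy both. To construct one, we let the rule depend on the covariates themselves.

**Definition 2 (Covariate Reversals).** Let $\Omega=\mathcal X\times(0,1)^d$ with $\mathcal X$ finite, and let $P$ have a density on $\Omega$ that is bounded away from zero. For $T:\Omega\to[0,1]$, define
$$\rho_P(T)=\sum_{i=1}^dE_P\Big[\rho\big(t\mapsto T(X,V_1,\dots,V_{i-1},t,V_{i+1},\dots,V_d)\big)\Big].$$

For a decision, this is the expected number of reversals that a random individual meets when each covariate in turn is swept across its range. It is zero if $T$ is nondecreasing in every covariate, and it equals $\rho$ when $\Omega=(0,1)$. The following result underlies both Thm. 1 and Thm. 4.

**Theorem 3 (Exact Rounding with Few Reversals).** *Let $K\ge1$, let $f_1,\dots,f_K\in L^1(\Omega)$, and let $h:\Omega\to[0,1]$ satisfy $\rho_P(h)<\infty$. Call $D:\Omega\to\{0,1\}$ an exact rounding of $h$ if $\int Df_j=\int hf_j$ for all $j$.*

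*(a) If integers $n_i\ge0$ satisfy $\prod_{i=1}^d(n_i+1)>K$, there is an exact rounding with*
$$\rho_P(D)\le\rho_P(h)+n_1+\dots+n_d.$$

*(b) If $\Omega=(0,1)$, there is an exact rounding with*
$$\rho(D)\le\lceil\rho(h)\rceil+K-1.$$
*This bound is best possible for every $K$ and every value of $\rho(h)$.*

*(c) Let $P$ be uniform on $(0,1)^d$ with $d$ large. There is a family of at most $2^d$ functions for which every exact rounding of $h\equiv\frac12$ has $\rho_P(D)\ge d/50$.*

Thus each constraint costs one reversal on a line, while $2^d$ constraints on a $d$-dimensional cube cost $\Theta(d)$ in the worst case.

**Theorem 4 (Neutrality under Every SFM).** *Let $d\ge2$, and let the law of $(X,V)$ be as in Def. 2.*

*(a) For every score with $\rho_P(S)<\infty$, there is a deterministic decision $D$ that is neutral along every pathway of every chain, has the same error as accepting with probability $S$, and satisfies*
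$$\rho_P(D)\le\rho_P(S)+d+1.$$

*(b) There is such a model with $\rho_P(\eta)=0$ in which every rule $\phi_X(\eta)$ that is neutral for $S=\eta$ under all splits $V=(Z,W)$ has at least $2^d-2$ cut points.*

With $S=\eta$, the decision in (a) reproduces the effects on $Y$ under whichever SFM is correct.

## 4 Estimation and Computation

The cut points in Thm. 1(a) depend only on the identified curves $G_j(t)=Q_j(S\ge t)$. It is enough to estimate these curves uniformly.

**Proposition 2 (Plug-in Cut Points).** *Let $S$ be any score, possibly with atoms. Let $\hat G_0,\dots,\hat G_k$ be survival functions of atomless laws on $[0,1]$ with $\sup_t|\hat G_j(t)-G_j(t)|\le\varepsilon$, and put $\hat\gamma_j=\hat G_j-\hat G_{j-1}$. The system*
$$\sum_{i=1}^{2k-1}(-1)^{i+1}\hat\gamma_j(t_i)=\int_0^1\hat\gamma_j(t)\,dt,\qquad j=1,\dots,k,\tag{3}$$
*has an ordered solution. If ordered points solve each equation to within $r$, then the rule in Eq. 1 satisfies $|\mathrm{CE}_j(M)|\le4k\varepsilon+r$ for all $j$.*

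To compute cut points, take a grid of $O(k/\varepsilon)$ points between which every $\hat G_j$ changes by at most $\varepsilon$. Moving an exact solution down to this grid leaves $r\le(2k-1)\varepsilon$. Exhaustive search therefore brings all margin complement effects within $6k\varepsilon$ of zero, in time polynomial in $1/\varepsilon$ for fixed $k$.

## 5 Conclusion

For atomless Bayes scores, weak BN can always be met without randomization. Along $k$ pathways its worst-case price is exactly $k-1$ reversals of the risk ordering, or $k$ if the error must stay within a constant factor of optimal. A regulator who imposes it on several pathways must therefore be prepared to permit either lotteries or reversals.

Our results are theoretical, and we have not measured how many reversals real datasets require. Thm. 4(a) is an existence statement whose bound holds on average over individuals. Thm. 3(c) shows that its order is optimal for $2^d$ arbitrary constraints. Whether the special form of causal constraints allows $o(d)$ reversals remains open.

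# Technical Appendices

## A Proofs of Key Theorems

We use the following standard facts [1, Ch. 3], for functions with values in $[0,1]$.

- **(F1)** $\rho(u)=\sup\{\int u\psi':\psi\in C_c^1(0,1),\ 0\le\psi\le1\}$. Hence $\rho$ is sublinear and lower semicontinuous in $L^1$.
- **(F2)** $\rho(u)=\int_0^1\rho(\mathbb 1\{u>t\})\,dt$. This is the coarea formula, applied to $(u')_-=(|u'|-u')/2$.
- **(F3)** The essential total variation of $u$ is at most $2\rho(u)+1$. If $u$ takes finitely many values and $\rho(u)<\infty$, it is almost everywhere a step function.
- **(F4)** A sequence of functions on the cube whose variations along coordinate lines have bounded integrals has a subsequence converging in $L^1$.

**Thm. 3 Proof (upper bounds).** Put $N=\sum_in_i$ and fix $m\ge1$.

*Step 1: quantizing.* For $\theta\in(0,1)$, let
$$g_\theta=2^{-m}\sum_{l=0}^{2^m-1}\mathbb 1\{h>(l+\theta)2^{-m}\}.$$
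This function takes values in $2^{-m}\mathbb Z\cap[0,1]$, and $|g_\theta-h|\le2^{-m}$. By (F1), (F2), and Tonelli's theorem, $\int_0^1\rho_P(g_\theta)\,d\theta\le\rho_P(h)$. Choose $\theta$ with $\rho_P(g_\theta)\le\rho_P(h)$.

*Step 2: removing one binary digit.* Let $\delta=2^{-l}$ with $l\ge1$. Suppose $g$ takes values in $\delta\mathbb Z\cap[0,1]$ and $\rho_P(g)<\infty$. We construct $\tilde g$ with values in $2\delta\mathbb Z\cap[0,1]$ such that
$$\int\tilde gf_j=\int gf_j\ \text{ for all }j,\qquad\rho_P(\tilde g)\le\rho_P(g)+\delta N.\tag{4}$$

Let $b$ be the indicator that $g/\delta$ is odd. The polynomials $p(v)$ of degree at most $n_i$ in each $v_i$ form a space of dimension greater than $K$. On its unit sphere, consider
$$p\mapsto\Big(\int b\operatorname{sign}(p)f_j\Big)_{j\le K}.$$
This map is odd. It is continuous by dominated convergence, because a nonzero polynomial vanishes only on a null set. By the Borsuk–Ulam theorem it has a zero $p$. Put
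$$\sigma=\operatorname{sign}(p),\qquad g^\pm=g\pm\delta b\sigma.$$
Up to a null set, both $g^+$ and $g^-$ have the required values. Both have the required integrals.

On almost every line in direction $i$, the function $g$ is a step function and $\sigma$ changes sign at most $n_i$ times. At a point of such a line, let $\alpha$ be the jump of $g$ and $\beta$ the jump of $\delta b\sigma$. The jumps of $g^\pm$ are $\alpha\pm\beta$, and their negative parts satisfy
$$\tfrac12\big[(\alpha+\beta)_-+(\alpha-\beta)_-\big]=\tfrac12\big[\max(|\alpha|,|\beta|)-\alpha\big]=\alpha_-+\tfrac12\big(|\beta|-|\alpha|\big)_+.$$
There are two cases.

- If $\sigma$ does not change at this point, then $|\beta|\le|\alpha|$. Indeed, either $\beta=0$, or the parity of $g/\delta$ changes and $|\beta|=\delta\le|\alpha|$. So the last term vanishes.
- If $\sigma$ changes, then $|\beta|\le2\delta$, so the last term is at most $\delta$.

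Summing along the line gives $\frac12[\rho(g^+)+\rho(g^-)]\le\rho(g)+\delta n_i$. Averaging over lines and summing over $i$ shows that one of $g^\pm$ satisfies Eq. 4.

*Step 3: passing to the limit.* Apply Step 2 with $\delta=2^{-m},2^{-m+1},\dots,\frac12$ in turn. The result is a $\{0,1\}$-valued function $D_m$ with
$$\rho_P(D_m)\le\rho_P(h)+(1-2^{-m})N,\qquad\Big|\int(D_m-h)f_j\Big|\le2^{-m}\|f_j\|_1.\tag{5}$$
The density of $P$ is bounded below, so (F3) and (F4) give a subsequence converging almost everywhere to a $\{0,1\}$-valued $D$. By dominated convergence, $D$ is an exact rounding. The subsequence converges in $L^1$ on almost every coordinate line. Hence (F1) and Fatou's lemma give $\rho_P(D)\le\liminf\rho_P(D_m)$ along it. This proves (a).

For (b), take $n_1=K$. By Eq. 5, each $\rho(D_m)$ is an integer strictly smaller than $\rho(h)+K$. It is therefore at most $\lceil\rho(h)\rceil+K-1$, and so is $\rho(D)$. ∎

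**Lemma 1 (Vector Second Mean Value Theorem).** *Let $\mu_1,\dots,\mu_K$ be finite atomless signed measures on $[0,1]$, and let $h:[0,1]\to[0,1]$ be nondecreasing. Some band rule $\phi$ with at most $K-1$ reversals has $\mu_j[\phi]=\mu_j[h]$ for all $j$.*

**Proof.** Normalize the sum of Lebesgue measure and all the $|\mu_j|$ to a probability measure, and let $F$ be its distribution function. Then $F$ is an increasing homeomorphism of $[0,1]$ that carries each $\mu_j$ to a measure with a density $f_j$. Apply Thm. 3(b) to $h\circ F^{-1}$, which has $\rho=0$. Take the step function version of the resulting $D$, and set $\phi=D\circ F$. ∎

**Thm. 1 Proof.** For (a), apply Lemma 1 to the $k$ measures $\mu_j(B)=Q_j(S\in B)-Q_{j-1}(S\in B)$. They are atomless because $Q_j\ll P$.

For (b), add the atomless measure $\mu_{k+1}(B)=E[(1-2Y)\mathbb 1(S\in B)]$. Accepting with probability $u(S)$ has error $E[Y]+\mu_{k+1}[u]$, so the error is preserved.

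For (c), let $\lambda$ be the law of $S$, and let $\mathcal C\subset L^1(\lambda)$ be the set of matching rules with at most $k$ reversals. It is compact, being the continuous image of a closed set of cut point vectors in $[0,1]^{2k+1}$. For each $w\in L^\infty(\lambda)$, Lemma 1 with $\mu_{k+1}=w\lambda$ gives $\phi\in\mathcal C$ with $\lambda[w\phi]=\lambda[wh]$. By the Hahn–Banach theorem, $h$ lies in the closed convex hull of $\mathcal C$. Every point in the closed convex hull of a compact set is the barycenter of a probability measure on that set [16, Sec. 1]. ∎

**Cor. 1 Proof.** For (a), apply Thm. 1 with $S=\eta$, $h(s)=s$, and $k=3$, and use Eq. 2. The lottery has error $2E[\eta(1-\eta)]$. As in [7], Jensen's inequality applied to $\min(\eta,1-\eta)$ bounds this by $2R^*(1-R^*)$.

For (b), let $S=\eta(x_1,V)$. No function of $S$ depends directly on $X$. Since $S=\eta$ under $Q_1,Q_2,Q_3$, the indirect and spurious effects on $S$ are those on $Y$. Apply Thm. 1(a) to these two pathways, and use Eq. 2. ∎

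**Thm. 4(a) Proof.** Use the densities of $Q^A-Q_0$ for all $A\subseteq[d]$, together with the density of $(1-2\eta)\,dP$. There are $2^d+1<3\cdot2^{d-1}$ of them, so Thm. 3(a) applies to $h=S$ with $(n_1,\dots,n_d)=(2,1,\dots,1)$. The resulting $D$ has $Q^A[M]=Q_0[M]$ for every $A$, which gives neutrality for every chain. The last constraint preserves the error. ∎

## B Proofs related to Lower Bounds

**Thm. 2 Proof.** We first construct score distributions that force reversals, and then realize them in a causal model.

*Score distributions.* Fix $n\ge1$, $p=(n+1)^{-2}$, and $0<\delta\le p/4$. Let $J_0,I_1,J_1,\dots,I_n,J_n$ be consecutive intervals of length $\delta$ starting at $0$. They lie in $[0,\frac12]$. For $i\ge1$, let $\nu_i$ be uniform on $I_i$. Let $\nu_0$ spread mass $p$ uniformly on each of $J_1,\dots,J_n$, and the remaining mass, which is at least $p$, uniformly on $J_0$. The means $m_i$ of these laws satisfy
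$$m_0=\tfrac\delta2+\delta pn(n+1)<\tfrac{3\delta}2\le m_i\qquad(i\ge1).$$
Suppose a $\{0,1\}$-valued $\phi$ satisfies
$$\nu_i[\phi]=m_i+c\quad(i=0,\dots,n)\qquad\text{for some }c\le p/2.\tag{6}$$
Since $\nu_0[\phi]\ge0$, we have $c\ge-m_0$. Hence $\nu_i[\phi]>0$ for $i\ge1$, so $\phi$ accepts a part of each $I_i$ of positive length. Also $\nu_0[\phi]<\frac{3p}8+\frac p2<p$, so $\phi$ rejects a part of each $J_i$ of positive length. Thus Eq. 6 forces at least $n$ reversals and $2n$ cut points.

*Causal model.* Let $B_1$ be a fair bit, and let $\mathbb 1(X=x_1)$ be a copy of $B_1$ flipped with probability $1/(4k)$. Let $B_2,\dots,B_{k-1}$ be copies of $\mathbb 1(X=x_1)$, independently flipped with the same probability. Let $U$ be an independent uniform variable.

The confounders are $Z=(B_1,U)$ and the mediators are $B_2,\dots,B_{k-1}$. Let $A_j$ consist of the first $k-j$ of the blocks $Z,B_2,\dots,B_{k-1}$. With $L=\sum_iB_i$, a union bound gives
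$$Q_0(L=0)>\tfrac34,\qquad Q_j(L=j-1)>\tfrac34\quad(1\le j\le k).\tag{7}$$
Under every $Q_j$, the variable $U$ is uniform and independent of the bits. Using it as a quantile, we can give $\eta$ any conditional law given $(X,L)$. We then draw $Y$ from $\mathrm{Bernoulli}(\eta)$. Neutrality along all pathways means that $Q_0[M],\dots,Q_k[M]$ have a common value $c$.

*(a)* Take $n=k-1$. Give $\eta$ the law $\nu_L$ when $X=x_1$, and the uniform law on $(1-\delta,1)$ when $X=x_0$. Then $c=Q_0[M]\le\delta/2\le p/2$. For $j\ge1$,
$$\sum_{i=0}^{k-1}Q_j(L=i)\big(\nu_i[\phi_{x_1}]-m_i-c\big)=0.$$
By Eq. 7 the matrix of this system is strictly diagonally dominant, hence invertible. So Eq. 6 holds and $\rho(\phi_{x_1})\ge k-1$.

Moreover, $Q_0[D]=1-\delta/2+c>0$. A rule shared by both groups must therefore also accept part of $(1-\delta,1)$, which gives at least $2k-1$ cut points.

*(b)* Take $n=k$, and give $\eta$ the law $\nu_{L+\mathbb 1(X=x_1)}$. Under $Q_j$, this index equals $j$ with probability above $3/4$, for each $j=0,\dots,k$. The same inversion gives $\nu_i[\phi]=m_i+c$ for all $i$.

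If $\phi$ has at most $k-1$ reversals, Eq. 6 must fail, so $c>p/2$. The law of $(X,V)$ is a mixture of $Q_0$ and $Q_k$. Therefore
$$P(D\ne Y)\ge E[D-Y]=c>p/2,\qquad\text{while}\qquad R^*\le E[\eta]\le(2k+1)\delta.$$
Taking $\delta$ small completes the proof. ∎

**Thm. 3 Proof (sharpness of (b)).** For $\rho(h)=0$, the case $K=1$ is trivial. For $K\ge2$, use the model of Thm. 2(a) with $h(s)=s$; its score laws have densities.

Now fix $\rho_0>0$ and let $r=\lceil\rho_0\rceil$. Divide $(0,1)$ into equal consecutive intervals $I_1,J_1,\dots,I_{r+K-1},J_{r+K-1}$. Choose $a_l\in(0,1]$ with $\sum_la_l=\rho_0$ and $\sum_{l\le r}a_l>r-1$. Let $h=\sum_la_l\mathbb 1_{I_l}$, so that $\rho(h)=\rho_0$. With $u_l=\mathbb 1_{I_l}-\mathbb 1_{J_l}$, take $f_1=u_1+\dots+u_r$ and $f_j=u_{r+j-1}$ for $j\ge2$.

For an exact rounding $D$, let $\Delta_l\le1$ be its mean on $I_l$ minus its mean on $J_l$. Then $\sum_{l\le r}\Delta_l>r-1$, and $\Delta_l=a_l$ for $l>r$. Every $\Delta_l$ is therefore positive, so each of the $r+K-1$ pairs contains a reversal. ∎

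**Thm. 3(c) Proof.** Use the product Haar basis. Give the constant factor weight $0$, and a Haar factor on an interval of length $2^{-\ell}$ weight $\ell+1$. The weight $w$ of a product is the sum of the weights of its factors. Summing over the basis,
$$\sum4^{-w}=\Big(1+\sum_{\ell\ge0}2^\ell4^{-\ell-1}\Big)^d=(3/2)^d.$$
So at most $4^{d/5}(3/2)^d<2^d$ basis functions have $w\le d/5$. Take these as the $f_j$.

If $D$ is an exact rounding of $\frac12$, then $2D-1$ has $L^2$ norm one and is orthogonal to every $f_j$. Parseval's identity gives
$$\frac d5\le\sum_{i=1}^d\sum_{\ell\ge0}(\ell+1)2^{-\ell}\,E\sum_{|I|=2^{-\ell}}a_{i,I}^2.$$
Here $I$ is dyadic, and $a_{i,I}\in[-1,1]$ is the mean of $D$ on the right half of $I$ minus its mean on the left half, along a random line in direction $i$.

Let $\rho_i$ be the $i$-th summand of $\rho_P(D)$. At each level, $E\sum_I(a_{i,I})_-\le\rho_i$ and $E\sum_I|a_{i,I}|\le2\rho_i+1$. When $\ell+1\le d/5$, orthogonality gives $Ea_{i,I}=0$, and the second bound improves to $2\rho_i$. Using $a_{i,I}^2\le|a_{i,I}|$, we obtain
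$$\frac d5\le8\rho_P(D)+d\sum_{\ell+1>d/5}(\ell+1)2^{-\ell}=8\rho_P(D)+o(1).\qquad∎$$

**Thm. 4(b) Proof.** Let $\chi_i=\operatorname{sign}(v_i-\frac12)$. Let $V$ be uniform given $x_1$, and have density $\prod_i(1+\chi_i/2)$ given $x_0$. Set
$$\eta=2^{-d}\Big(v_1+\sum_{i=1}^d2^{i-1}\mathbb 1(v_i>\tfrac12)\Big).$$
This score is nondecreasing in every covariate. It maps the $2^d$ cells determined by $(\chi_i)$ onto disjoint intervals.

The density of $V$ under $Q^A$ is $\prod_{i\in A}(1+\chi_i/2)$. These densities span all functions that are constant on cells. Neutrality under all splits gives a constant $c$ with $Q^A[M-c]=0$ for all $A$. Hence on each cell, the mean of $\phi_{x_1}(\eta)$ equals $c$ plus the mean of $\eta$. These $2^d$ numbers are distinct, so at least $2^d-2$ of them lie strictly between $0$ and $1$. Each corresponding score interval has a cut point in its interior. ∎

**Prop. 1 Proof.** We use the classical Chebyshev system argument [14]. The density $q_j$ of $S$ under $Q_j$ is proportional to a common positive function times $\exp(a_j\operatorname{logit}(s)/\tau^2)$. By Rolle's theorem, a nonzero combination of $r+1$ of these densities has at most $r$ zeros in $(0,1)$, counted with multiplicity. Consequently, for any $r\le k$ points, some combination changes sign exactly at those points.

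Suppose $\phi$ is neutral along all pathways. For some $c$, the function $g(s)=\phi(s)-s-c$ is orthogonal to all the $q_j$. It has finitely many zeros. It must change sign at least $k+1$ times, since otherwise some combination of the $q_j$ would share its sign. If $c\ge0$, then $\{g>0\}=\{\phi=1\}\cap\{s<1-c\}$. If $c<0$, then $\{g<0\}=\{\phi=0\}\cap\{s>-c\}$. In both cases, $g$ has at most one more sign change than $\phi$ has cut points. So $\phi$ has at least $k$ cut points.

Conversely, the set $\{(Q_j[u(S)])_{j=0}^k:0\le u\le1\}$ is compact and convex. Take the largest $c$ for which it contains $(Q_j[S]+c)_j$. This is a boundary point, so it maximizes some nonzero linear functional $\theta$ over the set. The corresponding $u$ then equals $\mathbb 1\{\sum_j\theta_jq_j>0\}$ almost everywhere. It is a neutral band rule with at most $k$ cut points. ∎

## C Proofs related to Estimation

**Prop. 2 Proof.** For the rule in Eq. 1,
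$$Q_j[M]=\sum_{i=1}^{2k-1}(-1)^{i+1}G_j(t_i)-\int_0^1G_j(t)\,dt.$$
Thus Eq. 3 expresses neutrality under the estimated laws, and Lemma 1 with $h(s)=s$ gives an ordered solution. Replacing $G_j$ by $\hat G_j$ changes the right-hand side by at most $2k\varepsilon$. Each $\mathrm{CE}_j(M)$ is a difference of two such expressions, so it lies within $4k\varepsilon$ of the residual of the $j$-th equation. ∎
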